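\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Flowtime-Optimal Unlabeled Multi-Agent Path Finding Is NP-Hard\\ on Obstacle-Free 2D Grids with Two Directions of Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solution to Multi-Agent Path Finding (MAPF) is \emph{individually optimal} if its flowtime (sum-of-costs) equals the lower bound obtained by ignoring collisions.
For labeled agents that move only down and right on a 2D grid with holes, Geft (2023) showed that the existence of such a solution can be decided in polynomial time.
We ask whether this survives when the labels are removed, a change that usually makes MAPF easier.
We show that the problem instead becomes NP-complete, even on a grid with no obstacles, in the standard model where agents stay at their targets.
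In particular, minimizing flowtime is NP-hard with one team, two directions and no obstacles.
The earlier grid result used two teams, three directions and obstacles, and hardness for one team had been shown on general graphs.
We also identify the pattern responsible for the hardness: a lattice triangle of size $s$ that contains more than $s$ targets.
On obstacle-free grids, every instance that avoids this pattern and is solvable by down and right moves has an individually optimal solution, which can be found in polynomial time.
\end{abstract}

\section{Introduction}

In Multi-Agent Path Finding (MAPF), agents must travel through a graph from their starts to their targets without colliding.
In \emph{labeled} MAPF each agent has its own target.
In \emph{unlabeled} (or \emph{anonymous}) MAPF any agent may take any target, as is natural for a fleet of identical robots.
Between the two lies \emph{colored} MAPF, where agents are interchangeable within teams.
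We study the \emph{flowtime} objective, the sum of the arrival times, under the usual convention that an agent keeps occupying its target after it has finished~\cite{Stern}.

Removing labels tends to simplify MAPF.
Minimizing makespan or total distance is NP-hard for labeled agents, but reduces to network flow for unlabeled ones~\cite{YuLaValle}.
This paper exhibits a basic question on 2D grids for which the opposite happens.

\begin{table}[t]
\centering
\begin{tabular}{llccc}
\toprule
Paper & Environment & Teams & Directions & $\Delta=0$\\
\midrule
Yu~\cite{Yu} & planar graphs & 2 & n/a & \checkmark\\
Banfi et al.~\cite{Banfi} & 2D grids with holes & labeled & 4 & \\
Geft~\cite{Geft23} & 2D grids with holes & 2 & 3 & \checkmark\\
Ma~\cite{Ma} & general graphs & 1 & n/a & \checkmark\\
\midrule
\textbf{This paper} & \textbf{obstacle-free 2D grids} & \textbf{1} & \textbf{2} & \checkmark\\
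\bottomrule
\end{tabular}
\caption{NP-hardness results for flowtime. A check mark means that the yes-instances of the reduction have individually optimal solutions.}
\label{tab}
\end{table}

\subsection{Previous work and remaining questions}

Table~\ref{tab} lists the closest hardness results for flowtime.
Hardness is also known for flowtime with two teams on trees~\cite{Geft26}, for makespan on grids~\cite{Demaine}, and for total distance with labeled agents that move down and right~\cite{GeftHalperin}.

\paragraph{Two directions of motion.}
Let $\Delta$ be the gap between the optimal flowtime and the lower bound that ignores collisions.
Geft~\cite{Geft23} proved that deciding whether $\Delta=0$ is NP-hard on grids with holes when three directions of motion are allowed, also for two teams.
For labeled agents and two directions, he gave an algorithm that finds an individually optimal solution, or reports that there is none, in time $O(N|V|)$ for $N$ agents on $|V|$ cells.
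That algorithm needs to know the target of each agent.

\paragraph{Unlabeled agents.}
The one-team case is treated in~\cite{Geft23} as solved by network flow.
For flowtime, however, flow algorithms assume that agents disappear at their targets~\cite{YuLaValle,AliYakovlev}.
Ma~\cite{Ma} recently showed that the problem is NP-hard on general graphs if they stay, and named planar graphs and 2D grids as possible extensions.

Neither work addresses the following question \textbf{(Q)}:
Can individually optimal solutions be found efficiently for \emph{unlabeled} agents that move in two directions, at least when the grid has no obstacles?

\subsection{Contribution}

We show that the problem in Q is NP-complete on obstacle-free grids (Theorem~\ref{thm:hard}).
For flowtime, this strengthens the hardness result of~\cite{Geft23} in the number of teams, the number of directions and the environment simultaneously.
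It also brings the result of~\cite{Ma} from general graphs to a plain rectangle.

The usual tools for grid reductions are unavailable here.
An unlabeled agent standing on a target does not act as an obstacle, since it can move on and be replaced.
Without obstacles there are no corridors, so each agent can reach every target in an entire quadrant.
We therefore let gadgets communicate through \emph{timing}.
Each gadget releases two agents toward one large triangle of targets, and the triangle limits how many of these agents may arrive late.

We complement the reduction with two positive results.
On obstacle-free grids, triangles with too many targets are the only possible cause of delay for agents moving down and right (Theorem~\ref{thm:sparse} and Corollary~\ref{cor}).
If such agents start on at most two diagonals, the problem is polynomial even with holes (Theorem~\ref{thm:two}).

\section{Problem Definition}

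A \emph{cell} is a point $(x,y)\in\mathbb Z^2$, where $x$ grows to the right and $y$ grows downward.
We write $(x,y)\le(x',y')$ if $x\le x'$ and $y\le y'$.
A \emph{grid with holes} is a finite subgraph $G$ of the 4-connected grid, given explicitly.
It is \emph{obstacle-free} if it is a full rectangle.

An unlabeled instance consists of $G$, a set $S$ of $N$ start cells and a set $T$ of $N$ target cells.
At each time step every agent waits or moves to an adjacent cell.
Two agents may not occupy the same cell or exchange cells along an edge.
In a \emph{solution}, every agent eventually reaches a target and stays there forever.
Its cost is the time of this final arrival, and the \emph{flowtime} is the sum of the costs.

An \emph{assignment} is a bijection from $S$ to $T$.
The \emph{lower bound cost} is the minimum, over all assignments, of the sum of the distances from the starts to their targets.
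A solution is \emph{individually optimal} if its flowtime equals this value.

\paragraph{Down-right instances.}
A path is \emph{monotone} if it uses only down and right moves.
An assignment is monotone if each start is joined to its target by a monotone path.
An instance is \emph{down-right} if it has a monotone assignment.
This can be tested by bipartite matching, and no other instance is solvable by down and right moves.

The cell $(x,y)$ lies on \emph{diagonal} $\lambda(x,y)=x+y$.
The agents that start on a common diagonal form a \emph{wave}.
A wave or diagonal is \emph{behind} another if its value of $\lambda$ is smaller.
The next lemma combines the observation on diagonals in~\cite{Geft23} with a potential bound as in~\cite{Ma}.

\begin{lemma}\label{lem:rules}
Consider a down-right instance.
Whether or not up and left moves are allowed, its individually optimal solutions are exactly the families of monotone paths that match $S$ to $T$, are traversed without waiting, and satisfy the following:
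\begin{enumerate}
\item[(a)] Paths of agents in the same wave are vertex-disjoint.
\item[(b)] If the path of an agent $r$ contains the final cell of another agent $r'$, then the wave of $r'$ is behind the wave of $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Traveling from $s$ to $g$ takes at least $\lambda(g)-\lambda(s)$ steps, with equality exactly for monotone motion without waiting.
The sum of these bounds is $K=\sum_{g\in T}\lambda(g)-\sum_{s\in S}\lambda(s)$ for every assignment.
A monotone assignment has total distance $K$, so $K$ is the lower bound cost.
Hence a solution is individually optimal exactly when all agents move monotonically without waiting.

Such agents never exchange cells.
An agent starting at $s$ reaches a cell $c$ of its path at time $\lambda(c)-\lambda(s)$.
Thus two agents of one wave collide exactly when their paths meet.
If agents of different waves both visit $c$, the one that starts behind arrives later, and they collide there exactly when the other one stays at $c$.
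\end{proof}

\paragraph{Triangles.}
The \emph{triangle} of size $s$ with apex $(X,Y)$ is the set
\[
\{(X-a,Y-b): a,b\ge0,\ a+b\le s-1\}.
\]
For $1\le i\le s$, its \emph{layer} $i$ consists of the $s-i+1$ cells with $a+b=s-i$.
Each layer contains all cells $c\le(X,Y)$ of its diagonal.
Therefore a monotone path that starts behind layer~1 and ends in layer $i$ visits each of the layers $1,\dots,i$.

\begin{lemma}\label{lem:tri}
Fix an individually optimal solution of a down-right instance, a triangle of size $s$, and a wave behind its first layer.
For $0\le i<s$, at most $s-i$ agents of the wave end in layers $i+1,\dots,s$.
\end{lemma}

\begin{proof}
These agents all visit layer $i+1$, which has $s-i$ cells, and their paths are disjoint by~(a).
\end{proof}

\section{Hardness Results}

\begin{theorem}\label{thm:hard}
Deciding whether an unlabeled down-right instance on an obstacle-free 2D grid has an individually optimal solution is NP-complete.
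Consequently, minimizing flowtime for unlabeled agents on obstacle-free 2D grids is NP-hard.
Both statements hold whether the agents may move in all four directions or only down and right.
\end{theorem}

The paths of Lemma~\ref{lem:rules} form a certificate of polynomial size, so the decision problem is in NP.
For hardness, we first rewrite a standard problem in terms of intervals.

\paragraph{\textsc{Exact Cover by 3-Sets}.}
The input consists of three-element subsets $C_1,\dots,C_m$ of $\{1,\dots,n\}$, where $3$ divides $n$.
The question is whether some $n/3$ of them are pairwise disjoint.
This problem is NP-complete~\cite{GJ}, and we may assume $m\ge n/3\ge1$.

\paragraph{Jobs and capacities.}
We use a capacitated variant of job interval selection~\cite{Spieksma}.
A \emph{job} is a tuple of positive integers $\alpha<\beta<\gamma<\delta$.
Its \emph{low} interval is $\{\alpha,\dots,\beta-1\}$ and its \emph{high} interval is $\{\gamma,\dots,\delta-1\}$.
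A \emph{selection} picks one of the two intervals of each job.
The \emph{load} of an integer $i$ is the number of jobs whose picked interval contains~$i$.

Give the set $C_j=\{e_0,e_1,e_2\}$ the \emph{block} $B_j=\{n+3j,\,n+3j+1,\,n+3j+2\}$ and four jobs:
\begin{itemize}
\item a \emph{set job}, with low interval $\{n+1\}$ and high interval $B_j$;
\item for $h=0,1,2$, an \emph{element job}, with low interval $\{e_h\}$ and high interval $\{n+3j+h\}$.
\end{itemize}
All $4m$ jobs satisfy $\beta\le n+2<\gamma$ and $\delta\le n+3m+3$.
Set $\mathrm{cap}(i)=1$ if $1\le i\le n$ or $i$ lies in a block.
Set $\mathrm{cap}(n+1)=m-n/3$, and $\mathrm{cap}(i)=0$ for all other~$i$.

\begin{lemma}\label{lem:jobs}
If an exact cover exists, then some selection has load exactly $\mathrm{cap}(i)$ at every $i$.
If some selection has load at most $\mathrm{cap}(i)$ at every $i$, then an exact cover exists.
\end{lemma}

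\begin{proof}
For a set in the cover, pick the high interval of its set job and the low intervals of its element jobs.
For every other set, do the opposite.
Every load then equals its capacity.

Conversely, the capacity of $n+1$ forces at least $n/3$ set jobs to pick their blocks.
The element jobs of these sets must pick their low intervals.
Since each element has capacity one, these sets are pairwise disjoint.
\end{proof}

\paragraph{Reduction outline.}
We build an instance $M$ in which the integer $i$ is represented by the $i$th wave, counted from behind.
Each job becomes a \emph{switch}, a gadget with seven agents and five targets.
A switch can release its agents from waves $\alpha$ and $\delta$, which represents the low interval.
It can also release those from waves $\beta$ and $\gamma$, which represents the high interval.
Released agents go to the \emph{collector}, a large triangle consisting entirely of targets.
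For every $i$, the collector accepts only a limited number of agents from waves $1,\dots,i$.
Additional agents, called \emph{fillers}, adjust this limit so that it expresses $\mathrm{cap}(i)$.

\paragraph{The details.}
Let $k=n+12m+3$ and $W=5k$, and note that $k\ge18$.
For $1\le i\le k$, wave $i$ starts on diagonal
\[
\ell_i=2(i-k-1),\qquad\text{so that}\qquad -2k=\ell_1<\dots<\ell_k=-2 .
\]

\emph{Switches.}
For $j=1,\dots,4m$, the switch of the $j$th job $(\alpha,\beta,\gamma,\delta)$ has its origin at $(jW,-jW)$, on diagonal~$0$.
In coordinates relative to this origin, its targets are
\[
u=(0,0),\quad o=(1,0),\quad v=(0,1),\quad w=(-1,2),\quad z=(0,2).
\]
The cells $v,w,z$ form a triangle of size $2$; see Figure~\ref{fig}.
The switch has three agents $a,b,c$ in wave $k$, and one agent in each of the waves $\alpha,\beta,\gamma,\delta<k$.
Their relative starts, and the targets of the switch that they can reach monotonically, are as follows.
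\begin{center}
\begin{tabular}{lll}
\toprule
Agent & Start & Reachable targets\\
\midrule
$a$ & $(0,\ell_k)$ & $u,o,v,z$\\
$b$ & $(\ell_k-1,1)$ & $v,w,z$\\
$c$ & $(\ell_k-2,2)$ & $w,z$\\
$r_\alpha$ & $(1,\ell_\alpha-1)$ & $o$\\
$r_\beta$ & $(0,\ell_\beta)$ & $u,o,v,z$\\
$r_\gamma$ & $(0,\ell_\gamma)$ & $u,o,v,z$\\
$r_\delta$ & $(\ell_\delta-2,2)$ & $w,z$\\
\bottomrule
\end{tabular}
\end{center}
The starts and targets of switch $j$ lie in its \emph{strip} $jW-2k-2\le x\le jW+2k+4$.
The strips are pairwise disjoint and lie in the range $0<x<(4m+1)W$.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{r|c|c|c|l}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{}&\multicolumn{1}{c}{$r_\beta,r_\gamma,a$}&\multicolumn{1}{c}{$r_\alpha$}&\\
\multicolumn{1}{c}{}&\multicolumn{1}{c}{}&\multicolumn{1}{c}{$\downarrow$}&\multicolumn{1}{c}{$\downarrow$}&\\
\cline{2-4}
 & & $u$ & $o$ & $y=0$\\ \cline{2-4}
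$b\ \rightarrow$ & & $v$ & & $y=1$\\ \cline{2-4}
$r_\delta,c\ \rightarrow$ & $w$ & $z$ & & $y=2$\\ \cline{2-4}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$x=-1$}&\multicolumn{1}{c}{$x=0$}&\multicolumn{1}{c}{$x=1$}&
\end{tabular}
\caption{The five targets of a switch, and the rows and columns in which its agents start. Blank cells are free.}
\label{fig}
\end{figure}

\emph{Collector.}
The collector is the triangle of size $k$ with apex $((4m+2)W,\,2W)$, and all its cells are targets.
They satisfy $x>(4m+1)W$ and $y>W$.

\emph{Fillers.}
Write $[P]$ for $1$ if $P$ holds and $0$ otherwise.
For $i\ge0$, define the \emph{quota}
\[
Q(i)=\mathrm{cap}(i)+\sum_{\text{jobs}}\bigl([\beta\le i]+[\delta\le i]\bigr).
\]
Wave $k$ has $f_k=k$ fillers, and wave $i<k$ has
\[
f_i=k-i-\bigl(Q(i)-Q(i-1)\bigr)
\]
fillers.
We have $Q(0)=0$ and $0\le Q(i)\le9m$, and $Q(i)=8m$ for all $i\ge n+3m+3=k-9m$.
It follows that $0\le f_i\le2k$.
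The fillers of wave $i$ start at the cells $(\ell_i-y,\,y)$ with $0\le y<f_i$, which satisfy $-4k<x<0$.

The grid of $M$ is the bounding rectangle of all starts and targets.
There are $k(k+1)/2-8m$ fillers and $28m$ switch agents.
This matches the $k(k+1)/2+20m$ targets.

\paragraph{Reachability.}
Every agent can reach every cell of the collector monotonically.
No filler can reach a target of a switch, since all these targets have $y<0$.
An agent of switch $j$ cannot reach a target of another switch $j'$.
Indeed, for $j'<j$ that target is to its left.
For $j'>j$ the target has $y\le-jW-W+2$, whereas the agent starts with $y\ge-jW-2k-1$.

Thus, in any monotone assignment, the collector receives all fillers and exactly two agents from each switch.
We say that these two agents are \emph{released}.
One monotone assignment sends $a,b,c,r_\alpha,r_\delta$ to $u,v,z,o,w$, respectively, in every switch, and sends all other agents to the collector.
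Hence $M$ is a down-right instance.

\paragraph{Size of the construction.}
Since $n\le3m$, we have $k=O(m)$.
So $M$ has $O(m^2)$ agents on a rectangle with side lengths $O(m^2)$, and it can be built in polynomial time.

\medskip
The next two lemmas describe the constraints imposed by the collector and the switches.

\begin{lemma}\label{lem:collector}
In an individually optimal solution of $M$, no agent of wave $k$ is released.
Moreover, for $1\le i<k$, at most $Q(i)$ agents of waves $1,\dots,i$ are released.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tri}, at most $k$ agents of wave $k$ end in the collector.
Its $k$ fillers all do, which proves the first statement.

We claim, by induction on $j$, that no agent of wave $j$ ends in a layer of the collector numbered above $j$.
Such an agent would pass through a cell of layer $j$.
This cell is a target, so another agent ends there.
By~(b), that agent belongs to a wave $j'<j$.
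This is impossible for $j=1$, and otherwise contradicts the claim for $j'$.

Thus the agents of waves $1,\dots,i$ that end in the collector do so in layers $1,\dots,i$.
These layers have $\sum_{j=1}^i(k-j+1)$ cells.
By Lemma~\ref{lem:tri}, at least $i$ of the cells are taken by fillers of wave $k$.
The number of released agents in waves $1,\dots,i$ is therefore at most
\[
\sum_{j=1}^i(k-j)-\sum_{j=1}^i f_j=Q(i).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:switch}
In an individually optimal solution of $M$, a switch that releases $r_\delta$ also releases $r_\alpha$.
\end{lemma}

\begin{proof}
Suppose that $r_\delta$ is released and $r_\alpha$ is not.
Then $r_\alpha$ ends at $o$.
By Lemma~\ref{lem:collector}, the agents $a,b,c$ all end in the switch, so $b$ and $c$ take two of $v,w,z$.
By Lemma~\ref{lem:tri}, one wave cannot take all three, so $a$ ends at $u$.
The remaining cell among $v,w,z$ is taken by $r_\beta$ or $r_\gamma$.
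In relative coordinates, this agent starts in column $0$ above $u$ and ends at a cell with $x\le0$ and $y>0$.
Its path therefore passes through $u$.
This contradicts~(b), since wave $k$ is not behind any wave.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We show that $M$ has an individually optimal solution if and only if an exact cover exists.
Both directions use the following identities, which hold for every job and every $i$:
\begin{align}
[\alpha\le i]+[\delta\le i]&=[\beta\le i]+[\delta\le i]+[\alpha\le i<\beta],\label{eq:low}\\
[\beta\le i]+[\gamma\le i]&=[\beta\le i]+[\delta\le i]+[\gamma\le i<\delta].\label{eq:high}
\end{align}

Suppose first that $M$ has an individually optimal solution.
If a switch releases $r_\alpha$, pick the low interval of its job.
Its other released agent belongs to a wave numbered at most $\delta$.
So the number of agents that it releases from waves $1,\dots,i$ is at least the value in~\eqref{eq:low}.
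If a switch does not release $r_\alpha$, pick the high interval.
By Lemmas~\ref{lem:collector} and~\ref{lem:switch}, this switch releases $r_\beta$ and $r_\gamma$, so the corresponding number is the value in~\eqref{eq:high}.
Summing over the switches and applying Lemma~\ref{lem:collector} gives
\[
Q(i)-\mathrm{cap}(i)+\mathrm{load}(i)\le Q(i)\qquad(1\le i<k).
\]
No interval contains an integer $i\ge k$.
Hence all loads are within capacity, and Lemma~\ref{lem:jobs} gives an exact cover.

Conversely, suppose that an exact cover exists.
Take a selection whose loads equal the capacities.
We construct paths satisfying (a) and (b) in two stages.

\emph{Stage 1: up to diagonal $3$.}
If a job picks its low interval, its switch releases $r_\alpha$ and $r_\delta$, and the other agents move as follows:
\begin{itemize}
\item $a$ moves down to $u$ and then right to $o$;
\item $b$ moves right to $v$ and then down to $z$;
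\item $c$ moves right to $w$;
\item $r_\gamma$ moves down to $v$, and $r_\beta$ moves down to $u$.
\end{itemize}
The paths of $a,b,c$ are disjoint.
The only targets passed through are $u$, by $a$ and $r_\gamma$, and $v$, by $b$.
This agrees with (b), because $\beta<\gamma<k$.

If a job picks its high interval, its switch releases $r_\beta$ and $r_\gamma$.
The agents $a,b,c,r_\alpha,r_\delta$ move in straight lines to $u,v,z,o,w$, respectively.
Again the paths of $a,b,c$ are disjoint.
The only target passed through is $w$, by $c$, which agrees with (b) because $\delta<k$.

A released $r_\alpha$, $r_\beta$ or $r_\gamma$ moves right until it reaches diagonal $3$, passing above the targets of its switch.
A released $r_\delta$ moves down to diagonal $3$, passing to the left of them.
All these paths remain in the strip of the switch.
The fillers move down to diagonal $3$, outside all strips, and fillers of the same wave use different columns.
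Apart from $a,b,c$, no two agents of a switch belong to the same wave.
Hence (a) and (b) hold throughout this stage.

\emph{Stage 2: from diagonal $3$ to the collector.}
By \eqref{eq:low} and \eqref{eq:high}, exactly $Q(i)$ agents of waves $1,\dots,i$ are released, for each $i<k$.
So wave $i<k$ has $f_i+Q(i)-Q(i-1)=k-i$ agents still moving, and wave $k$ has $k$.
Give wave $k$ the bottom row of the collector, which has one cell in each layer.
Give wave $i<k$ the other $k-i$ cells of layer $i$.
The targets given to any one wave lie in distinct columns.

Fix a wave.
Let $x_1<x_2<\cdots$ be the columns in which its moving agents reach diagonal $3$, and let $x'_1<x'_2<\cdots$ be the columns of its targets.
The $h$th agent moves right to column $x'_h$ and then down to its target.
This is possible because it reaches diagonal $3$ at a cell with $x<(4m+1)W$ and $y<4k+3\le W$, above and to the left of the collector.
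After $t$ further steps it is in column $\min(x_h+t,\,x'_h)$.
This expression is strictly increasing in $h$, so (a) holds.

All targets of switches lie on diagonals at most $2$.
The only targets that an agent passes through in this stage are therefore the collector cells above its own target.
They are not in the bottom row, and they lie in layers with smaller numbers than that of its target.
Thus they are taken by waves behind its own, and (b) holds.
By Lemma~\ref{lem:rules}, the paths form an individually optimal solution.

Finally, the lower bound cost $K$ is computable in polynomial time, so deciding whether flowtime at most $K$ is achievable is NP-hard as well.
Lemma~\ref{lem:rules} applies with two or four allowed directions, and hence so does the reduction.
\end{proof}

All waves of $M$ start on even diagonals.
In the solution above, visits by different agents to the same cell are therefore at least two time steps apart.
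Thus the theorem also holds when following conflicts and cycle conflicts~\cite{Stern} are forbidden.

\section{Efficiently Finding Individually Optimal Solutions in Restricted Cases}

Call a triangle of size $s$ \emph{overfull} if it contains more than $s$ targets.
Both gadgets of the reduction rely on overfull triangles.
We now show that without them, collisions can be avoided at no cost.

\begin{theorem}\label{thm:sparse}
Consider an unlabeled down-right instance on an obstacle-free grid in which every wave has at most $\mu$ agents.
If no triangle of size less than $\mu$ is overfull, then an individually optimal solution exists and can be found in polynomial time.
\end{theorem}

A triangle of size one is never overfull, so the condition holds automatically when each diagonal contains at most two starts.

\paragraph{Preliminaries.}
We first treat a single wave.
The following lemma is in essence the theorem of Ardila and Billey~\cite{AB} on rhombus tilings of triangles with holes, read as a statement about disjoint lattice paths.
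We include a direct proof, which also gives an algorithm.

\begin{lemma}\label{lem:wave}
Consider a down-right instance on an obstacle-free grid with a single wave and no overfull triangle.
Then $S$ can be matched to $T$ by vertex-disjoint monotone paths, and these can be found in polynomial time.
\end{lemma}

\begin{proof}
We may work in all of $\mathbb Z^2$, since a monotone path stays in the bounding box of its endpoints.
Let the wave start on diagonal $\ell$, and fix a monotone assignment.
A target on diagonal $\ell$ is assigned to the agent standing on it, and we remove both.
It suffices to move the remaining agents to distinct cells of diagonal $\ell+1$ from which a monotone assignment still exists.
We can then repeat the argument until no target remains.

Form a directed graph with three levels: $S$, the cells of diagonal $\ell+1$ from which a target is reachable, and a separate copy of $T$.
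Join a cell $p$ to a cell $p'$ of the next level if $p\le p'$.
We need $|T|$ vertex-disjoint paths from the first level to the last, which maximum flow finds if they exist.
By Menger's theorem, it is enough to show that every vertex set $C$ meeting all such paths has $|C|\ge|T|$.

The \emph{shadow} of a target $g$ is the set of cells $p\le g$ on diagonal $\ell+1$.
It is a nonempty run of consecutive cells.
Split the union of the shadows of the targets in $T\setminus C$ into maximal runs.
Consider one such run $R$.
Let $T_R$ be the set of targets in $T\setminus C$ whose shadows lie in $R$, and let $R^-$ be the set of $|R|+1$ cells of diagonal $\ell$ adjacent to $R$.
The targets of $T_R$ lie in the triangle with first layer $R$, and the agents assigned to them start in $R^-$.
Hence
\[
|T_R|\le\min\bigl(|R|,\,|S\cap R^-|\bigr).
\]

Let $A=(S\cap R^-)\setminus C$.
Every cell of $R$ adjacent to $A$ belongs to $C$, because it leads to a target outside $C$.
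The cells of $R^-\cup R$ form a zigzag path with both ends in $R^-$, so $A$ has at least $\min(|A|,|R|)$ neighbors in $R$.
The number of vertices of $C$ in $R^-\cup R$, counted in the first two levels, is therefore at least
\[
|S\cap R^-|-|A|+\min(|A|,|R|)\ \ge\ \min\bigl(|S\cap R^-|,\,|R|\bigr)\ \ge\ |T_R| .
\]
Different maximal runs have disjoint sets $R^-\cup R$.
Summing over the runs and adding the vertices of $C$ in the last level gives $|C|\ge|T|$.
\end{proof}

\paragraph{Algorithm.}
Use minimum-cost matching to find a monotone assignment that minimizes the sum of the \emph{squared} distances.
Then, for each wave separately, apply Lemma~\ref{lem:wave} to its starts and the targets assigned to it.
Output the union of the resulting paths.
The idea of avoiding collisions by minimizing squared distances appears in the continuous setting in the work of Turpin, Michael and Kumar~\cite{CAPT}.

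\paragraph{Correctness.}
Each wave is assigned at most $\mu$ targets.
By the assumption of Theorem~\ref{thm:sparse}, no triangle of any size is overfull with respect to these targets.
So Lemma~\ref{lem:wave} applies, and the output satisfies~(a).

The lemma may permute the targets within a wave.
This preserves the sum of squared distances, because a monotone path from $s$ to $g$ has length $\lambda(g)-\lambda(s)$.
The assignment defined by the output is therefore still a minimizer.

Suppose that (b) fails, so that the path from $s$ to $g$ contains the final cell $g'$ of another agent, which starts at $s'$ with $\lambda(s')\ge\lambda(s)$.
By (a), this inequality is strict.
We have $s\le g'$ and $s'\le g'\le g$, so exchanging the two targets gives another monotone assignment.
The exchange decreases the sum of squared distances by
\[
2\bigl(\lambda(g)-\lambda(g')\bigr)\bigl(\lambda(s')-\lambda(s)\bigr)>0,
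\]
a contradiction.
By Lemma~\ref{lem:rules} the output is individually optimal, which proves Theorem~\ref{thm:sparse}.

\begin{corollary}\label{cor}
A finite set $T$ of targets has no overfull triangle if and only if every unlabeled down-right instance with target set $T$, on every obstacle-free grid containing $T$, has an individually optimal solution.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:sparse}.
For the other, take an overfull triangle.
On a sufficiently large grid, place $|T|$ agents on one diagonal behind its first layer, each above and to the left of all targets.
This is a down-right instance, and by Lemma~\ref{lem:tri} it has no individually optimal solution.
\end{proof}

\paragraph{Two waves.}
Overfull triangles and holes can both be handled when there are only two waves.

\begin{theorem}\label{thm:two}
For unlabeled down-right instances with at most two waves on a grid with holes, there is a polynomial-time algorithm that finds an individually optimal solution or reports that none exists.
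\end{theorem}

\begin{proof}
Take one copy of the grid for each wave, with edges directed down and right.
If there are two waves, delete all arcs leaving targets in the copy of the wave that is behind.
Join a source to the starts of each wave in its copy.
For each target $g$, add a node with arcs from the copies of $g$ and an arc to a sink.
Give every node other than the source and sink capacity one.

The capacities enforce (a) and ensure that each target is taken at most once.
Given (a), condition (b) says exactly that the wave behind passes through no target.
Thus integral flows of value $N$ correspond to the path families of Lemma~\ref{lem:rules}.
\end{proof}

\section{Discussion and Conclusion}

We have shown that the tractability of individually optimal solutions for two directions of motion depends on the labels.
Once a monotone assignment is fixed, the algorithm of~\cite{Geft23} decides in polynomial time whether it can be carried out without delay.
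All monotone assignments have the same total distance, yet by Theorem~\ref{thm:hard} it is NP-complete to decide whether any of them passes this test.
This is relevant to solvers that enumerate assignments in order of cost and plan paths for each~\cite{Hoenig}: the hardness is already present in breaking ties among the cheapest assignments.

Hardness on planar graphs and grids has often been explained by opposing traffic in narrow corridors~\cite{Yu,Geft23}.
Our instances have neither feature.
Their difficulty comes from the order in which a dense group of targets has to be filled.
Corollary~\ref{cor} describes exactly which target layouts never force a delay on agents moving down and right in an obstacle-free grid.

The reduction uses an unbounded number of waves, and waves of unbounded size.
On obstacle-free grids, Theorems~\ref{thm:sparse} and~\ref{thm:two} give polynomial-time algorithms when either quantity is at most two.
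We leave open the complexity when one of them is bounded by a larger constant.

\end{document}
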